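# Generic clusterization in D-optimal designs: linearization is not to blame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sensor placements often put several sensors at the same point. This *clusterization* has been attributed to linear forward models, Gaussian priors and independent errors. The existing explanations concern relaxed design problems, and do not show that optimal point sensors must coincide.

We study exact Bayesian D-optimal designs of $m$ point sensors in a $d$-dimensional region, when the observed state is analytic. (a) After a generic, arbitrarily small analytic perturbation of the problem, every optimal design occupies at most $(\log m)^{d+o(1)}$ distinct points. So does every local optimum, and the exponent $d$ is sharp. (b) This holds for nonlinear forward maps, for non-Gaussian priors and under analytic correlated model error. (c) For the heat equation in a box, with constant noise variance and almost every choice of prior eigenvalues, the number of distinct points has exact order $(\log m)^{d/2}$. The main tool is a Jensen inequality for one-parameter families of holomorphic maps.

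## 1 Introduction

An experiment can record only a limited number of measurements, so we must decide where to take them. Suppose a hydrologist can afford many probes and asks for their most informative arrangement. She might expect the probes to fill the region as her budget grows. We show that, in a large class of inverse problems, they are instead stacked at very few locations.

### 1.1 D-optimal designs

Let $\theta$ be an unknown parameter with a prior distribution. A forward map $\mathcal F$, not necessarily linear, produces the state $u=\mathcal F(\theta)$, a real function on a compact region $X$. A *design* is a tuple $\mathbf x=(x_1,\dots,x_m)\in X^m$. It generates data

$$Y_i=u(x_i)+w(x_i)+\sigma\sqrt{s(x_i)}\,\varepsilon_i,\qquad i=1,\dots,m. \tag{1}$$

Here $w$ is a spatially correlated model error, $\varepsilon\sim\mathcal N(0,I_m)$, and $\theta,w,\varepsilon$ are independent. The noise level $\sigma>0$ and the *noise profile* $s>0$ are known. The D-optimality criterion [1] is

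$$\Psi(\mathbf x)=\mathbb E\,D_{KL}(\mu_{\rm post}\|\mu_{\rm pr})=I(\theta;Y).$$

A design is *D-optimal* if it maximizes $\Psi$ over $X^m$. We call the distinct points of a design its *sites*, and denote their number by $N(\mathbf x)$. Throughout,

$$\ell:=3+\log(1+m/\sigma^2).$$

### 1.2 A model problem: the heat equation in a box

Let $X=[0,\pi]^d$ and $\phi_n(x)=\prod_j\sin(n_jx_j)$ for $n\in\{1,2,\dots\}^d$. We infer the initial condition $\theta$ of the Dirichlet heat equation from its state at time $T>0$:

$$\theta=\sum_n\sqrt{\gamma_n}\,\zeta_n\phi_n,\qquad u=\sum_n\sqrt{\gamma_n}\,e^{-T|n|^2}\zeta_n\phi_n. \tag{2}$$

The $\zeta_n$ are independent and centered, with unit variance and uniformly bounded fourth moments. Gaussian, Laplace and uniform coefficients are all allowed. We call the $\gamma_n$ the prior eigenvalues.

### 1.3 Measurement clusterization

A design is *clustered* if $N(\mathbf x)<m$. Clusterization has long been observed [2, 3]. It is usually suppressed by grids, by correlated errors [3] or by repulsive penalties [4].

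Most available theory treats a design as a measure. For $n$ parameters and a criterion based on the Fisher information, Carathéodory's theorem provides some optimal measure with at most $n(n+1)/2$ atoms [5]. Braess and Dette [6] show that the number of atoms can grow with prior uncertainty. Neither result bounds the number of sites of an exact design for an unknown function.

The closest work is that of Daon [7]. He characterizes D-optimal designs for linear Gaussian problems in which any unit-norm functional may be measured, a model that excludes point evaluations. He argues that clusterization is generic, and shows that under model error a repeated measurement becomes worthless as $\sigma\to0$. He advises practitioners who meet clusterization to give up linearization and Gaussian priors. This leaves open whether point sensors really must cluster, and whether these remedies work.

### 1.4 Contribution

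We answer three questions.

1. **Is clusterization of point sensors generic?** Yes, for analytic problems in every dimension. Perturb the prior covariance of the state by an arbitrarily small random analytic term. Almost surely, for all $m$ and $\sigma$, every local maximizer of $\Psi$ satisfies
$$N(\mathbf x)\le C(\ell\log^2\ell)^d.$$
Under a mild regularity condition, we may perturb the noise profile instead. See Theorem 5.2.

2. **Is it caused by linearity, Gaussian priors or independent errors?** No. Perturbing the noise profile leaves the prior and the forward map untouched, and a single perturbation works for all regular models at once. The covariance version allows any analytic model error.

3. **How many sites are there?** The exponent $d$ above cannot be lowered (Proposition 6.1). For the heat equation with constant noise and generic prior eigenvalues, $N(\mathbf x)\asymp(\log m)^{d/2}$ (Theorem 6.3).

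#### 1.4.1 Implications

The sensors coincide exactly, and typical sensors share their site with $m^{1-o(1)}$ others. Clusterization therefore need not indicate a modeling mistake, and passing to a nonlinear or non-Gaussian model will not generally remove it. It also persists when an optimizer finds only a local maximum.

Our results are consistent with the small-noise limit in [7], where $m$ is fixed. They show how extreme that limit must be. In the setting of Theorem 6.3, an optimal design with $m$ distinct sites requires $\sigma^2\le\exp(-cm^{2/d})$ for large $m$.

#### 1.4.2 Other contributions

Sites are critical points of an analytic function that depends on the design. Using analyticity to make an optimizer discrete goes back at least to Smith [8]. Polyanskiy and Wu [9] obtained logarithmic bounds for mixture estimation in one dimension from Jensen's formula. In higher dimensions, the growth of a holomorphic map does not control its number of zeros [10]. Bounds return if the map is bounded below on a surrounding hypersurface [11]. Han, Shen and Wu [12] exploit this for Gaussian mixtures, by showing that a random term dominates the optimizer-dependent term on a complex sphere.

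Our argument has the same outline as [12]. Here, however, the criterion has no sampling randomness, the design problem is not convex, and one fixed perturbation must serve all $m$. We need a lower bound only on a function and its gradient *together*, which Yomdin's quantitative Sard theorem [13] supplies. Lemma 4.1 converts such a bound into a count. Its proof uses the subharmonicity of slice integrals, as in Dinh and Sibony [14, Theorem 2.1].

### 1.5 Limitations

Some genericity is necessary. If $X$ is a square and the problem depends only on the first coordinate, some optimal design has $m$ sites. Our notion of genericity refers to explicit random perturbations. In Theorem 5.2 they have a smaller radius of analyticity than the model, and the proof uses this. We do not treat finitely smooth states or model errors, such as the model error in the simulations of [7]. Our constants are not explicit.

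## 2 Preliminaries and Notation

Constants $c,C>0$ and terms $o(k)$ never depend on $m$, $\sigma$ or the design, unless we fix $\sigma$ explicitly. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. For standard facts of complex analysis see [15].

### 2.1 Design regions

We consider compact sets

$$X=\{x\in O: h_1(x)=\dots=h_{D-d}(x)=0,\ g_1(x)\ge0,\dots,g_p(x)\ge0\},$$

where $O\subseteq\mathbb R^D$ is open, $d\ge1$, and the $h_i,g_j$ are real analytic. At each point, the gradients of the $h_i$ and of the vanishing $g_j$ are assumed linearly independent. Boxes, balls and spheres are examples.

We remove the boundary by passing to

$$\tilde X=\{(x,t)\in O\times\mathbb R^p:h_i(x)=0,\ t_j^2=g_j(x)\}\subset\mathbb R^q,\qquad q=D+p.$$

This is a compact analytic $d$-manifold without boundary, and it projects onto $X$. We regard functions on $X$ as functions on $\tilde X$. A local maximizer of $\Psi$ lifts to a local maximizer on $\tilde X^m$.

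For small $a>0$, the complex solutions of the same equations near $\tilde X$ with $|\operatorname{Im}z|<a$ form a complex $d$-manifold $M\subset\mathbb C^q$. The sets

$$M_r=\{z\in M:|\operatorname{Im}z|<r\},\qquad r<a,$$

are relatively compact in $M$ and shrink to $\tilde X$ as $r\to0$. The tangential projections of the $q$ coordinate vector fields extend holomorphically from $\tilde X$ and span the tangent spaces of $M$. We write $\nabla F$ for the vector of derivatives of $F$ along these fields.

In Section 6 we use instead the *cylinder* $M=(\mathbb C/2\pi\mathbb Z)^d$ with its usual gradient. On the cylinder, and on each $M_r$ above, there are coordinate balls of fixed size that distort lengths and gradients by bounded factors.

### 2.2 Analytic inverse problems

We call problem (1) *analytic* if $s$ is analytic near $X$, and $x\mapsto u(x)$ and $x\mapsto w(x)$ are analytic near $X$ as maps into $L^2$. Then $s,u,w$ extend to bounded holomorphic maps on some $M_{\rho_0}$. Subtracting means does not change $\Psi$, so we take $u$ and $w$ centered.

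For a nonlinear example, let $\operatorname{div}(e^\theta\operatorname{grad}u)=0$ with fixed bounded Dirichlet data. Let $X$ lie inside the domain, and let $\theta$ vanish on a fixed neighborhood of $X$. There $u$ is harmonic and uniformly bounded, so this problem is analytic under every prior.

**Definition 2.1.** The model is *regular* if each point of $X$ has a neighborhood $V$ with the following property. We can write $\theta=(t,\theta')$ with $t$ real, so that for $t$ in some interval and $\theta'$ in some event of positive probability:

- the conditional density of $t$ given $\theta'$ is at least $c$;
- $u(x)$ is $C^1$ in $t$, with $|\partial_tu|\le C$ on $X$ and $|\partial_tu|\ge c$ on $V$.

Suppose the prior is a basis expansion whose independent coefficients have continuous densities, and $\mathcal F$ is $C^1$ into $C(X)$. Regularity then holds if each $u(x)$ has a nonzero derivative in some coefficient somewhere on the support of the prior.

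### 2.3 Generic perturbations

Fix any $0<\rho<\rho_0$ and define

$$b(t)=\inf_{0\le r<\rho}\exp\big(e^{1/(\rho-r)}-rt\big),\qquad \chi_n(z)=\prod_{j=1}^q\cos(n_jz_j),\quad n\in\{0,1,\dots\}^q.$$

The function $b$ is nonincreasing, and $b(t)=O(e^{-rt})$ for every $r<\rho$. Each $\chi_n$ is even in the auxiliary coordinates, so it is an analytic function of $x$. Let $\xi_n$ be independent and uniform on $[0,1]$, and let $\eta>0$ be as small as we like.

The *noise perturbation* replaces $s$ by

$$s_\xi=s+\eta\sum_n\xi_n\,b(|n|)\chi_n,\qquad\text{where }\ \eta\sum_n b(|n|)<\min_Xs. \tag{3}$$

The *covariance perturbation* replaces $u$ by

$$u_\xi=u+\sum_n\sqrt{\eta\,\xi_nb(2|n|)}\;\zeta_n\chi_n, \tag{4}$$

where the $\zeta_n$ are new independent standard Gaussians, appended to the parameter. This adds $\eta\sum_n\xi_nb(2|n|)\chi_n\otimes\chi_n$ to the prior covariance in observation space.

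Both perturbed problems are analytic. The sequence $\xi$ is drawn once and is known to the experimenter. Expectations never average over it.

## 3 Necessary Conditions for D-Optimality

Fix a design and put $U=u+w$. For a random field $f$, write $\hat f=\mathbb E[f\mid Y]$ and $\check f=\mathbb E[f\mid Y,\theta]$. Define the *sensitivity function*

$$v(z)=\mathbb E\big(\check U(z)-\hat U(z)\big)^2.$$

Squares are taken without absolute values, so $v$ is holomorphic and $|v(z)|\le\|U(z)\|^2$. When $w=0$, $v(x)$ is the expected posterior variance of $u(x)$.

The field $\check w$ is the posterior mean of $w$ given the values $Y_i-u(x_i)$, and is independent of $\theta$. Since $\check U=u+\check w$, orthogonality gives

$$v=\mathbb E(U-\hat U)^2-\mathbb E(w-\check w)^2=\mathbb Eu^2+\mathbb E\check w^2-\mathbb E\hat U^2. \tag{5}$$

The next proposition is a form of the relation between mutual information and mean-square error [16, 17].

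**Proposition 3.1.** *The gradient of $\Psi$ in the $i$-th sensor is $(2\sigma^2)^{-1}\nabla(v/s)(x_i)$. Hence the sites of a local maximizer lift to critical points of $v/s$ on $\tilde X$.*

*Proof.* For a square-integrable vector $Z$ independent of $\varepsilon$, let $J(Z)=I(Z;Z+\varepsilon)$, and let $f_Z$ be the density of $Z+\varepsilon$. Fix $Z$ and set $\Gamma(y)=D_{KL}(\mathcal N(y,I_m)\|f_Z)$. For any other such vector $Z'$, convexity of the divergence gives

$$0\le\mathbb E\Gamma(Z')-J(Z')=D_{KL}(f_{Z'}\|f_Z)\le\tfrac12\|Z'-Z\|^2. \tag{6}$$

We have $\nabla\log f_Z(y)=\mathbb E[Z\mid Z+\varepsilon=y]-y$. Applying Jensen's inequality twice,

$$e^{|\nabla\log f_Z(y)|^2/2}\le\mathbb E\big[e^{|Z-y|^2/2}\mid Z+\varepsilon=y\big]=\frac{(2\pi)^{-m/2}}{f_Z(y)}\le e^{\mathbb E|Z-y|^2/2}.$$

So $\nabla\Gamma(y)=-\mathbb E\nabla\log f_Z(y+\varepsilon)$ is continuous and grows at most linearly, and $Z'\mapsto\mathbb E\Gamma(Z')$ is differentiable on $L^2$. By (6), for $(Z,Z_1)$ independent of $\varepsilon$,

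$$J(Z+Z_1)=J(Z)+\mathbb E\big\langle Z-\mathbb E[Z\mid Z+\varepsilon],Z_1\big\rangle+o(\|Z_1\|).$$

Take $Z_i=W(x_i)$ with $W=U/(\sigma\sqrt s)$. The gradient of $J$ in $x_i$ is

$$\mathbb E[(W-\hat W)\nabla W](x_i)=\tfrac12\nabla\,\mathbb E(W-\hat W)^2(x_i),$$

where the data are held fixed on the right. Finally, $\Psi=I(\theta,w;Y)-I(w;Y\mid\theta)$. The first term is $J(Z)$, and the second is the same expression with $w$ in place of $U$. Subtract and use (5). ∎

We need two estimates that hold for all designs. The first says that data barely change the estimate of a weak mode.

**Lemma 3.2.** *Let $s=1$ and $U=\alpha\zeta\phi+U'$, where $\alpha$ is a constant, $|\phi|\le1$ on $X$, and $\zeta$ is centered and independent of $U'$. Then $\|\mathbb E[\zeta\mid Y]\|^2\le\alpha^2e^\ell\,\mathbb E\zeta^4$.*

*Proof.* Revealing $U'$ can only increase the left side. It reduces the data to one observation $\sqrt t\,\zeta+\varepsilon_0$, with $\varepsilon_0$ standard Gaussian and $t\le\alpha^2m/\sigma^2$. Let $V_t$ be the posterior variance of $\zeta$ given this observation. By [18], $\mathbb EV_t$ is continuous on $[0,\infty)$ with derivative $-\mathbb EV_t^2$. As $\mathbb EV_t^2\le\mathbb E\zeta^4$, the posterior mean has variance $\mathbb EV_0-\mathbb EV_t\le t\,\mathbb E\zeta^4$. ∎

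**Lemma 3.3.** *If $w=0$ and the model is regular, then $v\ge ce^{-\ell}$ on $X$.*

*Proof.* By compactness it suffices to treat $x$ in one neighborhood $V$ from Definition 2.1. Reveal $\theta'$ and suppose it lies in the stated event. Compare $t$ and $t+h$ in the stated interval, where $h=c_1e^{-\ell/2}$ and $c_1$ is small. The two Gaussian laws of $Y$ have divergence at most $Ch^2m/\sigma^2\le1$, hence total variation distance at most $2^{-1/2}$. The two values of $u(x)$ differ by at least $ch$. So the two mean-square errors of any estimator sum to at least $c'h^2$. Integrate over $t$ and $\theta'$. ∎

## 4 Counting Critical Points

In this section $M$ is either of the manifolds of Section 2.1.

### 4.1 A Jensen inequality for families of maps

**Lemma 4.1.** *Let $0<r<R$ with $M_R$ relatively compact, and let $L\ge1$ and $\Lambda>0$. Let $G:M_R\times\mathbb C\to\mathbb C^l$ be holomorphic. Suppose that for $|\lambda|\le\Lambda$:*

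1. *$|G(z,\lambda)|\le e^L$ for all $z$;*
2. *$|G(z,\lambda)|\ge e^{-L}$ if $z\notin M_r$;*
3. *$|G(z,0)|\ge e^{-L}$ for all $z$.*

*Then the zeros of $G$ with $|\lambda|<\Lambda$ are isolated, and*

$$\sum_{G(z,\lambda)=0,\ |\lambda|<\Lambda}\log\frac{\Lambda}{|\lambda|}\le C_d\,\frac{L^{d+1}\operatorname{vol}(M_R)}{(R^2-r^2)^d}.$$

*Proof.* *Step 1: the zeros are isolated.* By condition 2, the projection $\pi(z,\lambda)=\lambda$ is a proper map from the zero set to the disc $|\lambda|<\Lambda$. By Remmert's theorem its image is an analytic set. The image omits $0$, so it is discrete. Each fiber is a compact analytic subset of a manifold that embeds in a complex Euclidean space, so it is finite.

*Step 2: a plurisubharmonic function.* Put $dd^c=\frac i\pi\partial\bar\partial$. For $0<\epsilon\le1$ let

$$\varphi_\epsilon=\tfrac12\log(|G|^2+\epsilon^2),\qquad \psi=A(|\operatorname{Im}z|^2-r^2)-L-2,\qquad A=\frac{2L+6}{R^2-r^2}.$$

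Both functions are smooth and plurisubharmonic. Let $\widetilde\max$ be a smooth, convex, nondecreasing function that lies between $\max$ and $\max+1$, and equals $\max$ when its arguments differ by at least $1$. Define

$$\varphi=\varphi_\epsilon\ \text{ for }z\in M_r,\qquad \varphi=\widetilde\max(\varphi_\epsilon,\psi)\ \text{ for }z\notin M_r.$$

At $|\operatorname{Im}z|=r$ we have $\psi\le\varphi_\epsilon-2$, so $\varphi$ is smooth and plurisubharmonic. Since $\varphi_\epsilon\le L+1$, we have $\varphi=\psi$ for $z$ outside a compact subset of $M_R$. Also $\varphi\le L+5$ and $\varphi(\cdot,0)\ge-L$.

*Step 3: slicing.* By Stokes' theorem, the positive measure $(dd_z^c\varphi)^d$ on $M_R$ has the same mass for every $\lambda$, namely

$$B=\int_{M_R}(dd^c\psi)^d=c_dA^d\operatorname{vol}(M_R).$$

Set $\Phi(\lambda)=\int_{M_R}\varphi\,(dd_z^c\varphi)^d$. Then $\Phi\le(L+5)B$ and $\Phi(0)\ge-LB$.

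The form $\varphi(dd^c\varphi)^d-\psi(dd^c\psi)^d$ is compactly supported in $z$, and its pushforward by $\pi$ is $\Phi$ minus a constant. Pushforward commutes with $dd^c$, and $(dd^c\psi)^{d+1}=0$. Hence $dd^c\Phi=\pi_*(dd^c\varphi)^{d+1}$. Jensen's formula for $\Phi$ gives

$$\int\log\frac\Lambda{|\lambda|}\,(dd^c\varphi)^{d+1}=\frac1{2\pi}\int_0^{2\pi}\Phi(\Lambda e^{it})\,dt-\Phi(0)\le(2L+5)B. \tag{7}$$

*Step 4: each zero carries mass.* Take coordinates $\tau\in\mathbb C^{d+1}$ centered at a zero. Take a small closed ball $E$ about it that contains no other zero and on which $\varphi=\varphi_\epsilon$. Let

$$\varphi'=\tfrac14\log(|\tau|^2+\epsilon^2)-C,$$

with $C$ so large that $\varphi'<\varphi-1$ near $\partial E$ for all $\epsilon$. Since $|G|\le C'|\tau|$, we have $\varphi'>\varphi+1$ on a fixed smaller ball $E'$ for all small $\epsilon$. By Stokes' theorem,

$$\int_E(dd^c\varphi)^{d+1}=\int_E\big(dd^c\,\widetilde\max(\varphi,\varphi')\big)^{d+1}\ge\int_{E'}(dd^c\varphi')^{d+1}\xrightarrow[\epsilon\to0]{}2^{-d-1}.$$

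Apply this in (7) to any finite set of zeros, let $\epsilon\to0$, and then shrink the balls. ∎

### 4.2 Random series

For large integers $k$ we use one of two sequences of radii $r_k\uparrow\rho$:

- on the complexification of $\tilde X$, $r_k=\rho-1/\log k$;
- on the cylinder, $r_k=\sqrt{2Tk}$ and $\rho=\infty$.

Let $S_k=M_{r_{k+1}}\setminus M_{r_k}$. In both cases $\operatorname{vol}(M_{r_k})$ and $1/(r_{k+1}-r_k)$ grow at most polynomially. By Cauchy's estimates, bounds of the form $e^{ck+o(k)}$ on the sets $M_{r_k}$ therefore pass to derivatives. Define

$$\mathcal N_k=\frac{k^d\operatorname{vol}(M_{r_{2k}})}{(r_{2k}^2-r_k^2)^d}\asymp\begin{cases}(k\log^2k)^d&\text{in the first case,}\\ k^{d/2}&\text{on the cylinder.}\end{cases} \tag{8}$$

We use the following theorem of Yomdin [13]. *If $P$ is a real polynomial, the values it takes at points of the unit ball where $|\nabla P|\le\kappa$ are covered by $C$ intervals of length $\kappa$. The constant $C$ depends only on the degree and the dimension.*

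**Lemma 4.2.** *Let $E\subset\mathbb C^d$ be a ball of radius at most $1$. Let $F_0,p$ be holomorphic on the doubled ball, with $|F_0|\le A$ and $|p|\ge\alpha>0$ there. Let $0<\epsilon\le A$. The real numbers $\xi$ for which $F=F_0+\xi p$ satisfies $|F|+|\nabla F|\le\epsilon$ somewhere in $E$ form a set of measure at most $C_d\sqrt{A\epsilon}/\alpha$.*

*Proof.* Rescale $E$ to the unit ball, which only decreases gradients. Put $f=\alpha F_0/(Ap)$ and $\kappa=\epsilon/A$. Both $f$ and $\alpha/p$ are bounded by $1$ on the doubled ball. At a point as in the statement, therefore,

$$|f+\alpha\xi/A|+|\nabla f|\le C\kappa.$$

Cover $E$ by $C\kappa^{-1/2}$ balls of radius $\frac12\kappa^{1/(4d)}$ centered in $E$. On each, the Taylor polynomial of $\operatorname{Re}f$ of degree $4d$ approximates $\operatorname{Re}f$ and its gradient within $C\kappa$. By Yomdin's theorem, each ball confines $\alpha\xi/A$ to a set of measure $C\kappa$. Sum over the balls. ∎

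**Proposition 4.3.** *Let $F_0$ and $p_n$ be holomorphic on $M_\rho$, with*

$$|F_0|+\sum_n|p_n|\le e^{k+o(k)}\ \text{ on }M_{r_k},\qquad \sup_n|p_n|\ge e^{k-o(k)}\ \text{ on }S_k. \tag{9}$$

*Let $\xi_n$ be independent and uniform on $[0,1]$. Almost surely, $F=F_0+\sum_n\xi_np_n$ satisfies $|F|+|\nabla F|\ge e^{k-o(k)}$ on $S_k$.*

*Proof.* Fix a small $\beta>0$. Cover $S_k$ by $e^{2d\beta k+o(k)}$ coordinate balls of radius $e^{-\beta k}$ centered in $S_k$. Their doubles lie in $M_{r_{k+2}}$, where $|\nabla p_n|\le e^{k+o(k)}$. So for each ball there is one index $n$ with $|p_n|\ge e^{k-o(k)}$ on the whole doubled ball.

Condition on the other coefficients and apply Lemma 4.2. The probability that $|F|+|\nabla F|\le e^{k-(4d+2)\beta k}$ somewhere in the ball is at most $e^{-(2d+1)\beta k+o(k)}$. The total over all balls is $e^{-\beta k+o(k)}$, which is summable in $k$. Apply the Borel–Cantelli lemma and let $\beta\to0$ along a sequence. ∎

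**Corollary 4.4.** *Let $k$ be large. Let $v$ be a holomorphic function and $H$ a holomorphic vector function on $M_{r_{3k}}$, with*

$$|v|+|H|\le e^{4k},\qquad|\nabla v|\le e^k|H|,\qquad\text{and}\qquad|v|+|H|\ge e^{k/2}\ \text{ outside }M_{r_k}.$$

*Then $H$ has at most $C\mathcal N_k$ zeros at which $|v|\le e^{k/8}$.*

*Proof.* Cover $M_{r_{2k}}$ by polynomially many balls whose doubles lie in $M_{r_{3k}}$. Apply Lemma 4.2 with $p=-1$, $A=e^{4k}$ and $\epsilon=Ce^{-5k}$. The excluded set has measure at most $e^{-k/2+o(k)}<1$. So some $c_0\in[0,1]$ satisfies $|v-c_0|+|\nabla v|\ge e^{-5k}$ on $M_{r_{2k}}$.

Lemma 4.1 now applies to $G=(v-c_0-\lambda,H)$ with $r=r_k$, $R=r_{2k}$, $L=7k$ and $\Lambda=e^{k/4}$. Each zero in the statement gives a zero of $G$ with $\log(\Lambda/|\lambda|)\ge k/9$. ∎

## 5 Answer to Questions 1 and 2: Clusterization Is Generic

**Lemma 5.1.** *For $j=1$ and $j=2$, the functions $p_n=\eta\,b(j|n|)\chi_n^j$ satisfy (9), with any bounded $F_0$.*

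*Proof.* We have $|\chi_n|\le e^{|n|r_k}$ on $M_{r_k}$, and $b(t)\le e^{k+1-r_{k+1}t}$. Hence

$$\sum_n|p_n|\le\eta e^{k+1}\sum_ne^{-(r_{k+1}-r_k)|n|}=e^{k+o(k)}.$$

For the lower bound, let $t=k\log^2k$. This is the derivative at $r_k$ of the convex function $e^{1/(\rho-r)}$, so $b(t)=e^{k-r_kt}$. For $z\in S_k$ put $y=\operatorname{Im}z$ and $\nu_i=\lfloor t|y_i|/(j|y|)\rfloor$. Take $n_i=\nu_i$ if $\nu_i|y_i|\ge1$, and $n_i=0$ otherwise. In both cases $|\cos(n_iz_i)|\ge\frac13e^{\nu_i|y_i|}$. Since $j|n|\le t$ and $r_k\le|y|<\rho$, we get $|p_n(z)|\ge c\,b(t)e^{t|y|}\ge ce^k$. ∎

We can now prove the main theorem.

**Theorem 5.2 (Generic clusterization).** *Consider an analytic inverse problem on a $d$-dimensional design region, with arbitrary prior and forward map. Perturb it in either of the following ways.*

1. *The model is regular, $w=0$, and $s$ is replaced by (3).*
2. *The noise profile is $s=1$, the analytic model error $w$ is arbitrary, and $u$ is replaced by (4).*

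*For almost every $\xi$ there is a constant $C$ such that, for all $m\ge1$ and $\sigma>0$, every local maximizer $\mathbf x$ of $\Psi$ satisfies*

$$N(\mathbf x)\le C(\ell\log^2\ell)^d.$$

*In case 1, the exceptional null set is the same for all regular models whose state is bounded and holomorphic on $M_{\rho_0}$ as a map into $L^2$.*

*Proof.* In both cases let $k=\lceil C_1\ell\rceil$, where $C_1$ is a large constant.

*Case 1.* By Lemma 5.1 and Proposition 4.3, almost surely

$$|s_\xi|+|\nabla s_\xi|\ge e^{k'-o(k')}\quad\text{on }S_{k'},\text{ as }k'\to\infty. \tag{10}$$

Apply Lemma 4.2 to the constant term of the series and let $\epsilon\to0$. This shows that, almost surely, $s_\xi$ and $\nabla s_\xi$ have no common zero in $M_\rho$. Together with (10), it gives $|s_\xi|+|\nabla s_\xi|\ge c$ on $M_\rho$. Neither event involves the prior or the forward map.

Let $v$ be the sensitivity function of $\mathbf x$. Since $|v|\le\|u\|^2\le C$ on $M_{\rho_0}$, we have $|v|+|\nabla v|\le C$ on $M_\rho$. Consider

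$$G(z,\lambda)=\big(s_\xi-\lambda v,\ \nabla s_\xi-\lambda\nabla v\big).$$

It satisfies the three conditions of Lemma 4.1 with $r=r_k$, $R=r_{2k}$, $L=3k$ and $\Lambda=e^{k/2}$. The first follows from (9), the second from (10), and the third from the uniform lower bound above.

By Proposition 3.1, each site $x$ lifts to a zero of $G$ with $\lambda=s_\xi(x)/v(x)$. By Lemma 3.3, $|\lambda|\le Ce^\ell\le e^{k/4}$. So each site contributes at least $k/4$ to the sum in Lemma 4.1. Hence $N(\mathbf x)\le C\mathcal N_k$, and we conclude by (8).

*Case 2.* Write $u_\xi=u+f$, where $f=\sum_na_n\zeta_n\chi_n$ and $a_n^2=\eta\xi_nb(2|n|)$. By (5), $v=K+Q$ with

$$K=\sum_na_n^2\chi_n^2,\qquad Q=\mathbb Eu^2+\mathbb E\check w^2-\mathbb E(\hat u+\hat w+\hat f)^2.$$

The function $K$ does not depend on the design. By Lemma 5.1 and Proposition 4.3, almost surely $|K|+|\nabla K|\ge e^{k'-o(k')}$ on $S_{k'}$.

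The posterior mean $\hat f$ is smoother than $f$. Indeed, fix $\rho<\rho'<\min(2\rho,\rho_0)$. Lemma 3.2 gives $\|\hat\zeta_n\|\le Ce^{\ell/2}a_n$, so $\hat f$ extends holomorphically to $M_{\rho'}$, with

$$\|\hat f(z)\|\le Ce^{\ell/2}\sum_nb(2|n|)e^{\rho'|n|}\le Ce^{\ell/2}.$$

The other fields in $Q$ are bounded in $L^2$ on $M_{\rho'}$. Therefore $|Q|+|\nabla Q|\le Ce^\ell$ on $M_\rho$.

It follows that $v$ and $H=\nabla v$ satisfy the hypotheses of Corollary 4.4. At every site we have $\nabla v=0$ and $|v|\le C\le e^{k/8}$. Hence $N(\mathbf x)\le C\mathcal N_k$. ∎

The proof also explains why clusterization occurs. All sensors sit at critical points of one function. Away from the real domain, the equations for these points are dominated by a fixed term, which the data can offset only while its size is polynomial in $m/\sigma^2$. This leaves polylogarithmically many critical points for the $m$ sensors to share.

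## 6 Answer to Question 3: The Number of Sites

### 6.1 A lower bound

**Proposition 6.1.** *Consider an analytic problem on $X=[0,\pi]^d$ with $w=0$, fixed $\sigma$ and any noise profile. Let $u=\sum_na_n\zeta_n\phi_n$, where the $\phi_n$ are the products of sines, or the products of cosines. Let the $\zeta_n$ be independent and centered, with unit variance and uniformly bounded densities. For large $m$, every D-optimal design satisfies*

$$N(\mathbf x)\ge\tfrac13\,\#\{n:a_n^2\ge m^{-1/2}\}.$$

*Proof.* The averages of the readings at the sites are sufficient statistics. Each has signal variance at most $C$ and noise variance at least $c/m$. Since Gaussians maximize entropy at a given variance,

$$\Psi(\mathbf x)\le\tfrac12N(\mathbf x)\log(1+Cm).$$

Now draw a design $\mathbf x'$ uniformly from $X^m$, and let $\kappa_n\ge2^{-d}$ be the average of $\phi_n^2$ over $X$. By orthogonality, $(m\kappa_na_n)^{-1}\sum_iY_i\phi_n(x_i')$ estimates $\zeta_n$ with mean-square error at most $C/(ma_n^2)$. The entropy of $\zeta_n$ is at least $-C$. So $a_n^2\ge m^{-1/2}$ implies

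$$I(\zeta_n;Y,\mathbf x')\ge\tfrac14\log m-C.$$

By independence of the coefficients, $\max\Psi\ge\mathbb E\Psi(\mathbf x')\ge\sum_nI(\zeta_n;Y,\mathbf x')$. Compare the two bounds. ∎

Take cosines, Gaussian coefficients and $a_n=e^{-|n|}$. This model is analytic, and its constant mode makes it regular. Its optimal designs have at least $c(\log m)^d$ sites under every noise profile. Thus Theorem 5.2 is sharp up to its factor $(\log\log m)^{2d}$.

### 6.2 Clusterization in the heat equation

Return to (2) with $s=1$. We now perturb only the prior eigenvalues:

$$\gamma_n=\alpha_n+\delta_n\xi_n,\qquad\alpha_n,\delta_n>0,\qquad|\log\alpha_n|+|\log\delta_n|=o(|n|^2). \tag{11}$$

For example, $\alpha_n$ may be the eigenvalues of an inverse power of the Laplacian, and $\delta_n=\eta e^{-|n|}$. We allow a model error

$$w=\sum_nc_n\zeta_n'\phi_n,\qquad|c_n|\le Ce^{-T'|n|^2},\qquad T/2<T'\le T, \tag{12}$$

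with independent standard Gaussian $\zeta_n'$. It may be rougher than the state itself.

We work on the cylinder, with $r_k=\sqrt{2Tk}$. All fields vanish on the walls, so we divide by $\omega(z)=\prod_j\sin z_j$. Put

$$\tilde\phi_n=\phi_n/\omega,\qquad K=\sum_n\gamma_ne^{-2T|n|^2}\tilde\phi_n^2,\qquad D_jf=2\cos z_j\,f+\sin z_j\,\partial_jf.$$

Then $K$ is entire and $\pi$-periodic in each variable, $\mathbb Eu^2=\omega^2K$, and

$$\partial_j(\omega^2f)=\frac{\omega^2}{\sin z_j}\,D_jf. \tag{13}$$

Write $Df=(D_1f,\dots,D_df)$. Note that $|\sin z_j|$ and $|\cos z_j|$ are at most $e^{o(k)}$ on $M_{r_k}$.

**Lemma 6.2.** *We have $|K|\le e^{k+o(k)}$ on $M_{r_k}$. Almost surely, $|\omega^2K|+|DK|\ge e^{k-o(k)}$ on $S_k$.*

*Proof.* Put $y=\operatorname{Im}z$. Since $|\tilde\phi_n|\le|n|^de^{|n||y|}$, the series for $K$ is dominated by

$$\sum_ne^{-2T|n|^2+o(|n|^2)+2|n||y|}\le e^{(1+o(1))|y|^2/(2T)}\qquad(|y|\to\infty).$$

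This gives the first claim.

Next choose $n_j=\lceil|y_j|/(2T)\rceil$ if $|y_j|\ge1$, and $n_j=1$ otherwise. Then $|\sin(n_jz_j)/\sin z_j|\ge\frac13e^{(n_j-1)|y_j|}$. Hence $p_n=\delta_ne^{-2T|n|^2}\tilde\phi_n^2$ satisfies $|p_n(z)|\ge e^{(1-o(1))|y|^2/(2T)}$. So (9) holds, and it still holds after some of the coordinates are set to zero.

Apply Proposition 4.3 on each of the resulting lower-dimensional cylinders. Almost surely, for every proper subset $J\subset\{1,\dots,d\}$, including the empty one,

$$|K|+\sum_{j\notin J}|\partial_jK|\ge e^{k-o(k)}\quad\text{on }S_k\cap\{z_j\in\pi\mathbb Z\text{ for }j\in J\}. \tag{14}$$

Call a sequence *negligible* if it is $O(e^{(1-c)k})$ for some $c>0$. Suppose the second claim fails. Then $\omega^2K$ and $DK$ are negligible along some points $z^{(k)}\in S_k$, for infinitely many $k$. Pass to a subsequence along which each $k^{-1}\log|\sin z_j^{(k)}|$ converges in $[-\infty,0]$. Let $J$ be the set of indices with a negative limit. It is a proper subset because $|y|\to\infty$.

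If $J$ is empty, then $|\omega|=e^{o(k)}$, so $K$ is negligible. Otherwise pick $j\in J$. Then $\sin z_j\,\partial_jK$ is negligible and $|\cos z_j|\to1$, so the definition of $D_jK$ again shows that $K$ is negligible. For $j\notin J$, the definition of $D_jK$ now shows that $\partial_jK$ is negligible.

Finally, move each $z_j^{(k)}$ with $j\in J$ to the nearest multiple of $\pi$. The displacement is exponentially small, so these quantities remain negligible and the new point lies in $S_{k-1}\cup S_k$. This contradicts (14). ∎

**Theorem 6.3.** *Consider the heat equation (2) in any dimension $d$, with $s=1$, prior eigenvalues (11) and model error (12). For almost every $\xi$:*

1. *There is a constant $C$ such that, for all $m$ and $\sigma$, every local maximizer of $\Psi$ satisfies $N(\mathbf x)\le C\ell^{d/2}$.*
2. *Suppose also that $w=0$, $\sigma$ is fixed and the $\zeta_n$ have uniformly bounded densities. Then for large $m$, every D-optimal design satisfies*
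$$c(\log m)^{d/2}\le N(\mathbf x)\le C(\log m)^{d/2}.$$

*Proof.* Fix any design. By (5),

$$v=\omega^2(K+Q),\qquad Q=\mathbb E(\check w/\omega)^2-\mathbb E(\hat U/\omega)^2.$$

Apply Lemma 3.2 to each coefficient of $u$ and $w$. For $\check w$, apply it to the problem with $u=0$. On $M_{r_k}$ we obtain

$$\|\hat U/\omega\|+\|\check w/\omega\|\le Ce^{\ell/2}\sum_ne^{-2T'|n|^2+o(|n|^2)+|n|r_k}\le e^{\ell/2+r_k^2/(8T')+o(k)}.$$

Put $\vartheta=T/(2T')<1$. Then $|Q|+|\nabla Q|\le e^{\ell+\vartheta k+o(k)}$ on $M_{r_k}$, for all large $k$.

Now take $k=\lceil C_1\ell\rceil$ with $C_1$ large, and let $H=D(K+Q)$. By Lemma 6.2, on every $S_{k'}$ with $k'\ge k$,

$$|v|+|H|\ge e^{k'-o(k')}-e^{\ell+\vartheta k'+o(k')}\ge e^{k/2}.$$

On $M_{r_{3k}}$ we have $|v|+|H|\le e^{4k}$, and (13) gives $|\nabla v|\le e^k|H|$. At a critical point of $v$ in the interior of $X$, (13) gives $H=0$, and $|v|\le C$. By Corollary 4.4 and (8), there are at most $C\ell^{d/2}$ such points. By Proposition 3.1, they include all interior sites of a local maximizer.

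It remains to exclude boundary sites. Since $v\ge0$ on $X$, its interior zeros are critical points, so there are finitely many. A sensor on the boundary records pure noise. Move it to a nearby interior point $x$ with $v(x)>0$, and call its new reading $Y'$. This increases $\Psi$ by $I(\theta;Y'\mid Y)$. If the increase were zero, then $\mathbb E[Y'\mid Y,\theta]=\mathbb E[Y'\mid Y]$, which says that $v(x)=0$. So a local maximizer has no boundary sites, and part 1 follows.

For part 2, apply Proposition 6.1 with $a_n^2=\gamma_ne^{-2T|n|^2}$. By (11), the number of $n$ with $a_n^2\ge m^{-1/2}$ has order $(\log m)^{d/2}$. ∎
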